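# Mixing Auction Formats Destabilizes Multi-Platform Budget Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser who spreads one budget over several platforms should pace her values by a common multiplier and then best respond on each platform. The regret guarantees for learning this strategy assume stationary competitors. We ask whether the market becomes stationary when every advertiser learns in this way, and we settle the question of local stability for VCG and generalized first price position auctions. The equilibrium is stable for all populations and learning rates if and only if all platforms use the same pricing rule and have convex allocation curves. In particular, first price markets are stable and second price markets are stable, but a market with one platform of each kind need not be, although all three have the same unique equilibrium multipliers. We construct mixed markets in which, almost surely and from every initial state, the multipliers never converge and some advertiser has linear regret along a sequence of horizons. We also give two repairs. Averaging the multiplier on the first price platforms restores stability at all learning rates, and slow pacing gives global convergence.

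## 1 Introduction

Advertisers commonly buy impressions on several platforms out of a single budget. Some platforms run incentive-compatible (IC) auctions, while others charge winners their bids. A bidding agent therefore runs two feedback loops. One adjusts a pacing multiplier to keep spending on target. The other estimates the competing bids and decides how far to shade.

Susan, Golrezaei and Schrijvers (2023) give this design a foundation. They show that pacing values and then best responding is optimal across platforms with different formats. Their Adaptive Value Pacing (AVP) algorithm learns this strategy with $O(T^{3/4})$ regret when competing bids come from fixed distributions. For a single non-IC auction, $\tilde O(\sqrt T)$ regret is now known under a similar stationarity assumption (Wang et al. 2023, Aggarwal et al. 2025).

The competitors, however, face the same problem and have the same reasons to learn. For second price auctions, Balseiro and Gur (2019) show that simultaneous pacing converges if expenditures satisfy a monotonicity condition. For non-IC auctions, Balseiro, Kroer and Kumar (2023) prove that a value-pacing equilibrium exists and that all standard formats give the same expected payments. One might conclude that the format does not matter once bidders shade optimally. This leads to our question:

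> When all advertisers pace their values and learn their best responses, for which combinations of auction formats is the market equilibrium stable?

**Main Contributions.** *Offline setting: a unique equilibrium.* We study heterogeneous advertisers who meet at random in VCG and generalized first price (GFP) auctions. If the allocation curves are convex, as in all single-slot auctions, then the value-pacing equilibrium is unique (Theorem 1). Its multipliers do not depend on the pricing rules.

*Dynamic setting: a characterization of stability.* AVP is locally stable for every population and all learning rates exactly when the curves are convex and all platforms use the same pricing rule (Theorem 2). Revenue equivalence thus fails for learning dynamics. The proof computes how spending responds to an oscillating multiplier. A first price platform responds out of phase with a second price platform, and a shared budget can feed this mismatch back into the market.

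*Failure of convergence.* On any mixed set of platforms with convex curves, there is a population with two budgeted advertisers for which fast pacing almost surely fails to converge, and for which regret is not sublinear (Theorem 3). This includes the VCG and GFP pair in the experiments of Susan et al.

*Two repairs.* With convex curves, using a running average of the multiplier on GFP platforms makes every mix of formats stable. Updating multipliers more slowly than bid estimates gives almost sure convergence from every initial state (Theorem 4).

## 2 Other Related Works

**Dynamics of budget pacing.** Borgs et al. (2007) prove convergence in perturbed first price auctions, and Conitzer et al. (2022) prove uniqueness of first price pacing equilibria. In both, bids are multiples of values, so there is no shading loop. Afiouni and Kroer (2026) study convergence in second price markets. Gaitonde et al. (2023) obtain welfare guarantees without convergence. Negative results include the hardness of second price pacing equilibria (Chen et al. 2021), complex dynamics under return-on-spend constraints (Paes Leme et al. 2024), and impossibility results for no-regret bidding by many agents (Yang et al. 2026). Our instability has a different cause. It occurs in markets that would converge globally if every platform used VCG.

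**Learning in first price auctions without budgets.** The shading loop of AVP is a form of fictitious play, which Heymann and Mertikopoulos (2021) study numerically. Heymann (2026) shows that continuous-time fictitious play converges in symmetric first price auctions when tied bidders receive nothing. Our bidders treat ties in the same way in their estimates. Step 2 of Appendix A.1 is a version of his result for our setting, and we do not claim it as new. Other learning rules are studied by Feng et al. (2021) and Bürgermeister et al. (2026).

**Models and tools.** Random matching of budgeted advertisers follows Balseiro, Besbes and Weintraub (2015). Our stability proof is a positive-realness argument of the kind used in control theory; Fox and Shamma (2013) apply such ideas to population games. We also use stochastic approximation (Pemantle 1990, Borkar 1997, Benaïm 1999).

## 3 Model

**Notation.** We write $u^{\mathsf H}$ for the conjugate transpose of $u$. Smooth means infinitely differentiable. The letters $c$ and $C$ denote positive constants that may depend on the platforms and the population. We drop the platform index when only one platform is involved.

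### 3.1 Offline Setting

**Platforms.** Each platform $j\in[J]$ runs a position auction among $n_j+1\ge2$ ads. Its click-through rates (CTRs) satisfy $1\ge\alpha_1\ge\dots\ge\alpha_{n+1}=0$ and $\alpha_1>0$. Ads are ranked by bid, with ties broken uniformly. Payments follow either VCG or GFP, where an ad pays its bid per click. With one slot, these are the second and first price auctions.

An ad that beats each competitor independently with probability $q$ has expected CTR

$$X(q)=\sum_{k=1}^{n}\alpha_k\binom{n}{k-1}(1-q)^{k-1}q^{n-k+1}.$$

We call $X$ the *allocation curve*. It satisfies $X(0)=0$ and $X'>0$ on $(0,1)$. It is convex whenever $\alpha_k-2\alpha_{k+1}+\alpha_{k+2}\ge0$ for all $k$. This covers single-slot auctions and the CTRs $(1,0.5,0.25,0,0,0)$ used by Susan et al.

**Population.** Advertisers $1,\dots,N$ have per-round budgets $\rho_i>0$. Index $0$ stands for all bidders without a budget. Each ad on platform $j$ is drawn independently, and it has owner $i$ and value $v$ with joint density $f_{ij}(v)$. Competing bids are therefore i.i.d., as Susan et al. assume. Ads with the same owner compete like any others. This is rare when advertisers are small, and our examples allow arbitrarily small advertisers.

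We assume that every $f_{ij}$ is smooth on $[0,\infty)$. The density $f_{0j}$ is positive on $(0,1)$ and zero on $[1,\infty)$; its mass may be arbitrarily small. For $i\ge1$, the density $f_{ij}$ has compact support in $(0,1)$ and is nonzero for at least one $j$. A *population* is a choice of $N$, the densities and the budgets.

**Value pacing.** Advertiser $i$ has a multiplier $\mu_i\in[0,\mu_{\max}]$, where $\mu_{\max}=\sum_j(n_j+1)/\min_i\rho_i$. We set $\mu_0=0$ and $\ell_i=-\log(1+\mu_i)$. Her paced value is $w=e^{\ell_i}v$. At $\mu_i=\mu_{\max}$ she spends less than $\rho_i$ whenever she bids at most her paced value.

On a given platform, define

$$\eta_i(w)=e^{-\ell_i}f_i(e^{-\ell_i}w),\qquad H_i(w)=\int_0^w\eta_i,\qquad \eta=\sum_{i=0}^N\eta_i,\qquad H=\sum_{i=0}^NH_i,$$

$$A(w)=X(H(w)),\qquad U(w)=\int_0^wA,\qquad P(w)=wA(w)-U(w).$$

We fix an interval $I=[w_0,w_1]\subset(0,1)$ such that the supports of $\eta_1,\dots,\eta_N$, for all platforms and all $\mu$, lie in one compact subset of its interior.

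In the symmetric equilibrium for paced values, an ad bids $w$ under VCG and $\beta(w)=w-U(w)/A(w)$ under GFP. In both cases it pays $P(w)$ in expectation (Myerson 1981). Advertiser $i$ therefore spends

$$S_i(\mu)=\sum_j(n_j+1)\int P_j(w)\,\eta_{ij}(w)\,dw .$$

**Definition 1.** A vector $\mu$ is a *value-pacing equilibrium* if $S_i(\mu)\le\rho_i$ for all $i\ge 1$, with equality when $\mu_i>0$.

### 3.2 Online/Repeated Setting

In each round $t=1,2,\dots$, every platform draws fresh ads and runs its auction. Feedback is full information, so all bids become public. We let the market run indefinitely and treat $\rho_i$ as a target spending rate.

An empirical distribution has atoms, so a best response among real bids need not exist. We therefore restrict GFP bids to the grid $b_k=kh$, $k=0,\dots,1/h$, with a small increment $h$. For each GFP platform, the advertisers keep a common *histogram* $0=q_0\le q_1\le\dots\le q_{1/h}\le1$. Here $q_k$ estimates the fraction of bids strictly below $b_k$. The estimated best response to a paced value $w$ is

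$$\sigma_q(w)=\text{the smallest } b_k \text{ that maximizes }(w-b_k)X(q_k).$$

## 4 Equilibrium in the Offline Setting

Two matrices govern both the offline and the online setting. Fix a platform and $\mu$. Let $a(w)=wX'(H(w))$, and for $u\in\mathbb C^N$ let $\varphi=\sum_{i\ge1}u_i\eta_i$. Define $N\times N$ matrices $L$ and $K(z)$ by

$$(Lu)_i=(n+1)\int w\,a\,\eta_i\,(\eta u_i-\varphi)\,dw,\qquad (K(z)u)_i=(n+1)\int\eta_i R\,dw,\tag{1}$$

where

$$R(w)=\int_0^w a(y)\varphi(y)\left(\frac{U(y)}{U(w)}\right)^{z}dy .$$

The matrix $L$ describes advertisers overtaking one another. The matrix $K$ describes how lower bids set the prices of higher ones.

**Lemma 1.** *Each $L_j$ is symmetric and positive semidefinite, and $\sum_jL_j\succeq c\,\mathrm{Id}$ uniformly in $\mu$. If $X_j$ is convex, then $\operatorname{Re}\,u^{\mathsf H}K_j(z)u\ge0$ for all $u$ and all $z$ with $\operatorname{Re}z\ge0$.*

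*Proof.* Symmetry is clear from (1). By Cauchy–Schwarz, $|\varphi|^2\le(\eta-\eta_0)\sum_{i\ge1}\eta_i|u_i|^2$. Hence

$$u^{\mathsf H}Lu\ge(n+1)\sum_{i\ge1}|u_i|^2\int w\,a\,\eta_0\eta_i\,dw.\tag{2}$$

Summing over platforms proves the first claim.

For the second, note that $a\varphi=R'+z(A/U)R$ and $R(w_0)=0$. Integration by parts gives

$$\operatorname{Re}\int_I\bar\varphi R\,dw=\frac{|R(w_1)|^2}{2a(w_1)}+\int_I\frac{a'|R|^2}{2a^2}\,dw+\operatorname{Re}z\int_I\frac{A|R|^2}{aU}\,dw .$$

If $X$ is convex, then $a'\ge0$ and all three terms are nonnegative. ∎

**Theorem 1.** *If every $X_j$ is convex, then for all $\mu$ and $\mu'$,*

$$(\ell-\ell')\cdot\big(S(\mu)-S(\mu')\big)\ge c\,|\ell-\ell'|^2.\tag{3}$$

*There is exactly one value-pacing equilibrium $\mu^*$, and it does not depend on the pricing rules.*

*Proof.* Move $\ell$ in a direction $u$. To first order, $H$ changes by $-w\varphi$. Thus $A$ changes by $-a\varphi$, and $P(w)$ changes by $-wa\varphi+\int_0^wa\varphi$. The paced values of advertiser $i$ change by $wu_i$, and $P'=a\eta$. Adding these effects gives

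$$\partial S/\partial\ell=\sum_j\big(L_j+K_j(0)\big).$$

Lemma 1 and integration along a segment give (3).

By Brouwer's theorem, the map that projects $\mu+S(\mu)-\rho$ onto $[0,\mu_{\max}]^N$ has a fixed point. No coordinate of that point equals $\mu_{\max}$, so it is an equilibrium. Every equilibrium $\mu^*$ satisfies

$$(\ell-\ell^*)\cdot(S(\mu^*)-\rho)\ge0\qquad\text{for all }\ell\le0.\tag{4}$$

For two equilibria, (4) makes the left side of (3) nonpositive, so they coincide. Finally, $S$ does not depend on the pricing rules. ∎

## 5 Online Value Pacing Across Auctions

We now let every advertiser run AVP.

> **Algorithm 1: AVP run by all advertisers**
>
> Input: step sizes $\gamma_t$ and $\epsilon_t$, speeds $\kappa_i>0$, and arbitrary initial multipliers and histograms.
>
> For $t=1,2,\dots$:
>
> 1. An ad with owner $i$ and value $v$ has paced value $w=v/(1+\mu_{i,t})$. It bids $w$ on a VCG platform and $\sigma_{q_{j,t}}(w)$ on a GFP platform $j$.
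> 2. Each advertiser $i\ge1$ observes her total payment $p_{i,t}$. She sets $\mu_{i,t+1}$ to the projection of $\mu_{i,t}+\kappa_i\epsilon_t(p_{i,t}-\rho_i)$ onto $[0,\mu_{\max}]$.
> 3. On each GFP platform, $q_{j,t+1}=q_{j,t}+\gamma_t(\hat G_{j,t}-q_{j,t})$. The $k$th entry of $\hat G_{j,t}$ is the fraction of this round's bids strictly below $b_k$.

Both step sequences lie in $(0,1]$, have infinite sum, and are square summable. Unless stated otherwise, $\epsilon_t=\gamma_t$. Then $\kappa_i$ is the speed of pacing relative to the speed of estimation. Susan et al. use $\gamma_t=1/t$ and a pacing step of order $T^{-1/4}$, so their pacing is much faster than their estimation. Large $\kappa_i$ models this.

Let $E_i(\mu,q)$ and $G_j(\mu,q_j)$ be the expectations of $p_{i,t}$ and $\hat G_{j,t}$ in state $(\mu,q)$. On the clock $\sum_t\gamma_t$, the mean dynamics are

$$\dot\mu_i=\kappa_i\big(E_i(\mu,q)-\rho_i\big),\qquad \dot q=G(\mu,q)-q.\tag{5}$$

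**Definition 2.** A *rest point* is a state with $G(\mu,q)=q$ and $E_i(\mu,q)\le\rho_i$, with equality when $\mu_i>0$. Consider the Jacobian of (5) in $q$ and the positive multipliers. The rest point is *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part. The platforms are *universally stable* if, for every population and every $\kappa$, all rest points are stable for all sufficiently small $h$.

When the advertisers with $\mu_i=0$ have strictly slack budgets, a stable rest point attracts nearby solutions of the projected dynamics exponentially fast.

The next lemma is the main technical step. It computes the response of spending to a perturbation of the multipliers that grows or oscillates at complex rate $z$.

**Lemma 2.** *For each $\mu$ there is exactly one $q^*(\mu)$ with $G(\mu,q^*(\mu))=q^*(\mu)$, and it is smooth in $\mu$. The maps $G$ and $E$ are smooth near $(\mu,q^*(\mu))$. At that point, $\partial_qG$ is lower triangular with nonpositive diagonal. Define $S^h(\mu)=E(\mu,q^*(\mu))$ and*

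$$M^h(z)=\partial_\ell E+\partial_qE\,\big((1+z)\mathrm{Id}-\partial_qG\big)^{-1}\partial_\ell G .$$

*As $h\to0$, uniformly in $\mu$ and in $\operatorname{Re}z\ge0$, we have $S^h\to S$ and $M^h(z)\to M(z)$, where*

$$M(z)=\sum_{j\in\mathrm{VCG}}\big(L_j+K_j(0)\big)+\sum_{j\in\mathrm{GFP}}\big(L_j+(1+z)K_j(z)\big).\tag{6}$$

*The matrix $M(z)$ is bounded on this half-plane.*

At $z=0$ the two kinds of terms agree, which is revenue equivalence. For $z\ne0$, a GFP platform differs in two ways. A change at paced value $y$ reaches a higher value $w$ after the delay $\log(U(w)/U(y))$. There is also the factor $1+z$, because the current bids $G=q+\dot q$ run ahead of the histogram.

**Proposition 1.** *If every $X_j$ is convex, then for all small $h$ there is exactly one rest point $(\mu^h,q^*(\mu^h))$, and $\mu^h\to\mu^*$ as $h\to0$.*

*Proof.* Implicit differentiation gives $\partial S^h/\partial\ell=M^h(0)$. By Lemmas 1 and 2, $S^h$ satisfies (3) for small $h$. The proof of Theorem 1 then gives existence and uniqueness. Since $S^h\to S$ uniformly, every limit point of $\mu^h$ is an equilibrium. ∎

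We can now state the main result.

**Theorem 2.** *The platforms are universally stable if and only if they all use the same pricing rule and every $X_j$ is convex. More precisely:*

1. *If both conditions hold, then each population has an $h_0$ such that the rest point is stable for all $h\le h_0$ and all $\kappa$.*
2. *If either condition fails, there are a population with at most two budgeted advertisers and constants $h_0,\kappa_0,c>0$ with the following property. Whenever $h\le h_0$ and $\min_i\kappa_i\ge\kappa_0$, some rest point has an eigenvalue with real part at least $c$.*

The growth rate in part 2 does not vanish as the grid is refined or as pacing becomes faster. The same conclusion holds if each budgeted advertiser is split into any fixed number of identical small ones.

We next turn from the mean dynamics to the algorithm itself, and we measure regret against a deliberately weak benchmark. Fix an advertiser $i$ and a VCG platform on which she appears. Hold each round's distribution of competing bids fixed. Let $\mathrm{Reg}_i(T)$ be her gain in expected utility from replacing $\mu_{i,1},\dots,\mu_{i,T}$, on that platform only, by the constant multiplier with the same total expected expenditure.

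**Theorem 3.** *Suppose that every $X_j$ is convex and both pricing rules occur. There is a population with two budgeted advertisers such that the following holds for all small $h$, all large $\kappa_1,\kappa_2$, and every initial state. If $\epsilon_t=\gamma_t=t^{-\omega}$ with $\omega\in(1/2,1]$, then almost surely $\mu_t$ does not converge. If $\omega=1$, then almost surely*

$$\limsup_{T\to\infty}\ \max_{i\in\{1,2\}}\frac{\mathrm{Reg}_i(T)}{T}>0 .$$

Formula (6) also suggests two remedies. One can cancel the factor $1+z$, or one can keep $z$ near zero.

**Theorem 4.** *Suppose that every $X_j$ is convex. Fix any pricing rules and any population.*

1. *(Averaged multipliers.) Let each advertiser maintain $\nu_{i,t+1}=\nu_{i,t}+\gamma_t(\mu_{i,t}-\nu_{i,t})$ and use $\nu_{i,t}$ in place of $\mu_{i,t}$ on GFP platforms. For every $\kappa$ there is an $h_0$ such that the rest point, with $\nu=\mu$, is stable for $h\le h_0$. If every advertiser appears on some VCG platform, then $h_0$ does not depend on $\kappa$.*
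2. *(Slow pacing.) If $\epsilon_t/\gamma_t\to0$ and $h$ is small, then Algorithm 1 converges almost surely to the rest point from every initial state. If all platforms use VCG, the condition $\epsilon_t/\gamma_t\to0$ is not needed.*

Lemma 2 and Theorems 2–4 are proved in the Appendix.

## 6 An Example

Take one first price and one second price platform, each with one slot and two ads per auction. On the first price platform, advertiser 2 has higher paced values than advertiser 1. On the second price platform, the order is reversed.

Suppose advertiser 1 raises her bids. After a delay $\tau$, advertiser 2 pays more on the first price platform, so she paces harder. This lowers the prices of advertiser 1 on the second price platform, and she raises her bids again.

Appendix A.2 shows that, in the limit of narrow value ranges and fast pacing, the gain around this loop is

$$\frac{4r\zeta\,e^{-z\tau}}{(\zeta+r)(\lambda\zeta+r)},\qquad\zeta=1+z .$$

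Here $r$ is the relative weight of the second price platform, and $\lambda>1$ is the ratio of the two paced values on the first price platform.

If both platforms use the same rule, the factors $\zeta$ disappear. For $\operatorname{Re}z\ge0$, the gain then has modulus at most $4r/((1+r)(\lambda+r))<1$. In the mixed market, $\zeta$ and $r$ can be nearly orthogonal in the complex plane, and the gain can approach $2$.

For instance, let the total density of paced values be constant on $[0,1/2]$, and take $\lambda=1.5$ and $r\approx9.64$. Then $\tau=2\log1.5$, and the gain equals one at $z\approx0.38+7.75\,\mathrm i$. With $\gamma_t=1/t$, a small disturbance grows like $t^{0.38}$. It completes one oscillation each time $t$ is multiplied by $2.25$.

## 7 Conclusion and Future Directions

Value pacing lets an advertiser treat IC and non-IC platforms alike, and in equilibrium they charge her the same amounts. Away from equilibrium they behave differently. We have characterized the combinations of VCG and GFP auctions for which this difference is always harmless, shown that it can otherwise prevent convergence, and given two repairs.

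Several questions remain open. Our stability results for fast pacing with GFP platforms are local, and we do not know whether they hold globally. We do not bound the size of the oscillations in Theorem 3 from below uniformly in $h$. That theorem covers every large constant speed ratio, and Appendix A.4 also treats infinitely fast pacing, but we do not analyze the horizon-dependent step size of Susan et al. Our unstable populations are worst-case constructions, so their prevalence is an empirical question. Finally, we do not cover generalized second price auctions, where an efficient symmetric equilibrium can fail to exist even without budgets (Gomes and Sweeney 2014).

## A Appendix

### A.1 Proof of Lemma 2

A VCG platform has no histogram. It contributes exactly its term of $S$, with derivative $L+K(0)$. So we fix one GFP platform.

Paced values below $h$ always bid zero, so $G_1\ge c_h:=\int_0^hf_0>0$. Let $Q$ be the compact set of histograms with $q_1\ge c_h/2$. On $Q$, the lines $w\mapsto(w-b_k)X(q_k)$ are pairwise distinct. The maximizing bid is therefore unique for all but finitely many $w$. It follows that $G$ and $E$ are continuous in $(\mu,q)$ for $q\in Q$.

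**Step 1: constructing the fixed point.** Set $x_0=0$, $\theta_1=h$ and $x_1=A(h)$. Given $\theta_{k-1}<1$, let $\theta_k$ be the unique $\theta>b_k$ with

$$A(\theta)\,\frac{\theta-b_k}{\theta-b_{k-1}}=x_{k-1},$$

and set $x_k=A(\theta_k)$. The solution exists because the left side increases strictly from $0$ to $X(1)>x_{k-1}$. We have $x_k>x_{k-1}$, and so $\theta_k>\theta_{k-1}$. Stop at the first index $m$ with $\theta_m\ge1$. Since $\theta_k\ge b_k$, we have $m\le1/h$.

Put $q_k^*=H(\theta_k)$ for $k\le m$. For $k>m$, put $q_k^*=1$ and $x_k=X(1)$. For $k\le m$,

$$U_k:=(\theta_k-b_k)x_k=(\theta_k-b_{k-1})x_{k-1}.\tag{7}$$

So under $q^*$, the bid $b_k$ beats $b_{k-1}$ exactly when $w>\theta_k$, and bids above $b_m$ are worse than $b_m$. Paced values in $(\theta_k,\theta_{k+1})$ therefore bid $b_k$, and $G(\mu,q^*)=q^*$.

**Step 2: uniqueness.** We prove a stronger statement. For fixed $\mu$, the only solution of $\dot q=G(\mu,q)-q$ that stays in $Q$ for all real times is the constant $q^*$.

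The set of such solutions is shift invariant and compact under locally uniform convergence. So the largest value $\Lambda$ of $X(q_k)/x_k$, over all solutions, times and $k\ge1$, is attained. At a maximizer $\dot q_k=0$, that is, $G_k=q_k$.

Suppose $\Lambda>1$. Then $q_k>q_k^*$, so $k<m$. For $w>\theta_k$ and $l<k$,

$$(w-b_k)X(q_k)=\Lambda(w-b_k)x_k>\Lambda(w-b_l)x_l\ge(w-b_l)X(q_l).$$

Hence $G_k\le H(\theta_k)<q_k$, a contradiction. So every such solution has $q\le q^*$.

Now suppose inductively that $q_l\equiv q_l^*$ for all $l<k$, which holds for $k=1$. Bids below $b_k$ have the same estimated payoffs as under $q^*$. Any other bid has a payoff that is nonpositive or no larger than under $q^*$. So every paced value that bids below $b_k$ under $q^*$ still does, and $G_k\ge q_k^*$. A bounded solution satisfies

$$q_k(t)=\int_{-\infty}^te^{s-t}G_k(\mu,q(s))\,ds\ge q_k^* .$$

Thus $q_k\equiv q_k^*$.

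**Step 3: smoothness.** The strict inequalities of Step 1 persist near $q^*$. There, $G_k=1$ for $k>m$, and for $k\le m$,

$$G_k=H(\theta_k(q)),\qquad\theta_k(q)=\frac{b_kX(q_k)-b_{k-1}X(q_{k-1})}{X(q_k)-X(q_{k-1})}.$$

So $G_k$ is smooth, depends on $q$ only through $q_{k-1}$ and $q_k$, and is nonincreasing in $q_k$. With uniform tie-breaking, this platform's contribution to $E_i$ is

$$(n+1)\sum_{k=1}^{m}P_k\big[H_i(\theta_{k+1}(q))-H_i(\theta_k(q))\big],\qquad P_k=b_k\int_0^1X\big(G_k+s(G_{k+1}-G_k)\big)ds,\tag{8}$$

where $\theta_{m+1}=\infty$. This is also smooth. The implicit function theorem and Step 2 show that $q^*(\mu)$ is smooth.

**Step 4: the fine grid limit.** From now on, every $o(1)$ is uniform in $\mu$, in $\operatorname{Re}z\ge0$, and in unit vectors $u$. By (7) and $\theta_{k-1}\ge b_{k-1}$,

$$(\theta_k-\theta_{k-1})(x_k-x_{k-1})\le(\theta_k-b_{k-1})(x_k-x_{k-1})=hx_k\le h .$$

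The function $A$ is strictly increasing on $[0,1]$, and $\mu$ ranges over a compact set. So the thresholds partition $[0,1]$ with mesh $o(1)$.

By (7), $U_1=0$ and $U_{k+1}-U_k=x_k(\theta_{k+1}-\theta_k)$. Hence $U_k=U(\theta_k)+o(1)$. For $\theta_k\in I$, this gives

$$b_k=\beta(\theta_k)+o(1),\qquad P_k=P(\theta_k)+o(1).$$

For small $h$, only thresholds in $I$ contribute to (8). Therefore $S^h\to S$.

**Step 5: the response of the histogram.** Let $\zeta=1+z$. Perturb $\ell$ by $u$, and let $\delta q$ solve $\zeta\,\delta q=\partial_qG\,\delta q+\partial_\ell G\,u=:\delta G$. Define $\psi_k=-X'(q_k^*)\,\delta G_k/x_k$ and $\chi=a\varphi/A$. Differentiating (7) and $G_k=H(\theta_k)$ gives

$$\zeta(x_k-x_{k-1})\,\delta\theta_k=U_k(\psi_k-\psi_{k-1}),\qquad \delta G_k=\eta(\theta_k)\,\delta\theta_k-\theta_k\varphi(\theta_k).\tag{9}$$

Eliminating $\delta\theta_k$ yields

$$\psi_k-\psi_{k-1}=\zeta d_k\big(\chi(\theta_k)-\psi_k\big),\qquad d_k=\frac{x_k(x_k-x_{k-1})}{A'(\theta_k)\,U_k}.\tag{10}$$

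By triangularity, $\psi_k=0$ below the support of $\varphi$. On $I$ we have $A'\ge c$, so Step 4 gives

$$d_k=(1+o(1))\big(\log U(\theta_k)-\log U(\theta_{k-1})\big).$$

Thus (10) is an implicit Euler scheme in the coordinate $s=\log U(w)$. Using subscripts for derivatives in $s$, the limiting equation is $\psi_s=\zeta(\chi-\psi)$. Its solution is

$$\psi(s)=\zeta\int_{-\infty}^s\chi(s')e^{-\zeta(s-s')}ds'=\chi(s)-\int_{-\infty}^s\chi_s(s')e^{-\zeta(s-s')}ds'.\tag{11}$$

The function $\chi$ is smooth with compact support, and the same identity relates the derivatives of $\psi$ to those of $\chi$. So $\psi$, $\psi_s$ and $\psi_{ss}$ are bounded on $I$ *uniformly in $z$*.

It follows that the values $\psi(\theta_k)$ satisfy (10) up to an error $o(d_k)$. The differences $e_k=\psi_k-\psi(\theta_k)$ then satisfy

$$(1+\zeta d_k)e_k=e_{k-1}+o(d_k).$$

They start at zero, $|1+\zeta d_k|\ge1$, and $\sum_kd_k\le C$ over $I$. Hence $e_k=o(1)$.

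Changing variables in (11) shows that $U\psi=\zeta R$. In particular, $\zeta K(z)$ is bounded. Since $\chi-\psi=\psi_s/\zeta$, we also obtain

$$\zeta\,u^{\mathsf H}K(z)u=(n+1)\int\frac{aU}{A}|\varphi|^2dw+O(1/|\zeta|).\tag{12}$$

**Step 6: the response of spending.** Differentiate (8) and sum by parts. This platform's contribution to $(M^h(z)u)_i/(n+1)$ is

$$\sum_k\delta P_k\big[H_i(\theta_{k+1})-H_i(\theta_k)\big]+\sum_k(P_k-P_{k-1})\,\eta_i(\theta_k)\,(\theta_ku_i-\delta\theta_k).$$

By (8), (9) and Step 5, with all functions evaluated at $w=\theta_k$,

$$\delta P_k=-\beta A\psi+o(1),\qquad\delta\theta_k=\frac{w}{\eta}\Big(\varphi-\frac{A\psi}{a}\Big)+o(1).$$

The leading terms are uniformly Lipschitz on $I$. The sequence $P_k$ is nondecreasing and uniformly close to $P(\theta_k)$, and $dP=a\eta\,dw$. So the two sums converge uniformly to

$$-\int\beta A\psi\,\eta_i\,dw+\int\eta_i\big[wa(\eta u_i-\varphi)+wA\psi\big]dw .$$

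Finally, $(w-\beta)A\psi=U\psi=\zeta R$. By (1), the limit is $(Lu+\zeta K(z)u)_i/(n+1)$. ∎

### A.2 Proof of Theorem 2

**Step 1: the characteristic equation.** Let $D=\operatorname{diag}((1+\mu_i)/\kappa_i)$ at a rest point. An eigenvector $(u,\delta q)$ of the linearization of (5), in the coordinates $(\ell,q)$, satisfies

$$-zDu=\partial_\ell E\,u+\partial_qE\,\delta q,\qquad(1+z)\,\delta q=\partial_\ell G\,u+\partial_qG\,\delta q .$$

For $\operatorname{Re}z\ge0$, the second equation determines $\delta q$ from $u$. So such a $z$ is an eigenvalue if and only if

$$zD+M^h(z)\tag{13}$$

is singular after restriction to the advertisers with $\mu_i>0$.

**Step 2: sufficiency.** Suppose the curves are convex and $z$ is an eigenvalue with $\operatorname{Re}z\ge0$. Extend a unit null vector of (13) by zeros, and call it $u$. Then

$$zd+u^{\mathsf H}M^h(z)u=0,\qquad d=u^{\mathsf H}Du>0.\tag{14}$$

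By Lemma 1, Lemma 2 and (12), there is a $B$ independent of $\kappa$ such that, for small $h$,

$$\operatorname{Re}\,u^{\mathsf H}M^h(z)u\ge c/2\qquad\text{whenever }|z|\ge B.\tag{15}$$

This contradicts (14) when $|z|\ge B$. If all platforms use VCG, then (15) holds for every $z$, and we are done.

If all platforms use GFP and $|z|\le B$, divide (14) by $\zeta=1+z$:

$$\frac z\zeta\,d+\frac1\zeta\sum_ju^{\mathsf H}L_ju+\sum_ju^{\mathsf H}K_j(z)u=o(1).$$

We have $\operatorname{Re}(z/\zeta)\ge0$ and $\operatorname{Re}(1/\zeta)\ge(1+B)^{-2}$. By Lemma 1, the left side has real part at least $c(1+B)^{-2}$. This is impossible for $h\le h_0$, with $h_0$ independent of $\kappa$. Part 1 follows.

**Step 3: building populations from intervals.** On each platform, choose a smooth probability density $\eta$ that is positive on $(0,1)$ and zero beyond $1$. Choose smooth shares $s_i(w)\ge0$ with compact support in $(0,1/2)$ and $\sum_is_i<1$. Set

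$$f_i(v)=\tfrac12(s_i\eta)(v/2),\qquad f_0=\Big(1-\sum_is_i\Big)\eta .$$

At $\mu=(1,\dots,1)$, the paced densities are $\eta_i=s_i\eta$, and their total with $\eta_0$ is $\eta$. We make this point an equilibrium by setting $\rho=S(1,\dots,1)$. Then $\mu_{\max}\ge2$, so the point is interior.

For fixed $\eta$, the matrices in (1) are continuous in the shares in $L^1$, uniformly on $\operatorname{Re}z\ge0$. They are holomorphic in $z$. By Hurwitz's theorem, an isolated zero of $\det M(z)$ in the open right half-plane survives small changes of the shares. So does a negative determinant. We may therefore compute with shares that are indicators of disjoint intervals, and then smooth them and scale them down slightly. For such indicators, $L=0$.

Consider intervals of $H$-mass $p$ that shrink to points as $p\to0$. In units of $(n+1)p^2$, they contribute to $K(z)$ as follows, locally uniformly in $z$:

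- An interval of advertiser $i$ at $y$ adds $a(y)/2+o(1)$ to entry $(i,i)$.
- An interval of $i$ at $w$, lying above a different interval of $k$ at $y$, adds $a(y)(U(y)/U(w))^z+o(1)$ to entry $(i,k)$.

Budgeted advertisers are absent from every platform not mentioned below.

**Step 4: convex curves and both pricing rules.** On a GFP platform, give advertiser 1 an interval of mass $p$ at $w_-$. Give advertiser 2 an interval of mass $p$ at $w_+$, where $0<w_-<w_+<1/2$. Put

$$\lambda=\frac{a(w_+)}{a(w_-)},\qquad\tau=\log\frac{U(w_+)}{U(w_-)}>0 .$$

On a VCG platform, give the two advertisers adjacent intervals of mass $p'$ at a common point, with advertiser 2 below advertiser 1.

Divide $M(z)$ by the GFP quantity $(n+1)a(w_-)p^2/2$. For any $r>0$, a suitable fixed ratio $p'/p$ gives the limit

$$\begin{pmatrix}\zeta+r&2r\\2\zeta e^{-z\tau}&\lambda\zeta+r\end{pmatrix}.$$

Its determinant is $(\zeta+r)(\lambda\zeta+r)-4r\zeta e^{-z\tau}$, which is not identically zero.

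We look for a zero at $z=x+2\pi\mathrm i/\tau$ with $x>0$, and we choose $r=\sqrt\lambda\,|\zeta|$ at this point. After division by $r\zeta$, the equation becomes real:

$$e^{x\tau}\Big(1+\lambda+2\sqrt\lambda\,\frac{1+x}{|1+x+2\pi\mathrm i/\tau|}\Big)=4.\tag{16}$$

As $w_+\downarrow w_-$, we have $\lambda\to1$ and $\tau\to0$, so the left side at $x=0$ tends to $2$. Fix $w_+$ for which it is below $4$. The left side tends to infinity with $x$, so (16) has a root $x>0$.

Fix the corresponding $r$. Hurwitz's theorem and Step 3 now give a population for which $\det M$ has an isolated zero $z_0$ with $\operatorname{Re}z_0>0$.

By Proposition 1, $\mu^h\to(1,1)$. By Lemma 2, the matrix (13) converges to $M(z)$ locally uniformly as $h\to0$ and $\min_i\kappa_i\to\infty$. By Hurwitz's theorem again, it is singular at a point within $\operatorname{Re}z_0/2$ of $z_0$ for all small $h$ and large $\kappa$.

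**Step 5: a nonconvex curve.** Suppose some platform has $X'(q_-)>X'(q_+)$ for some $0<q_-<q_+<1$. Choose $w_-<w_+$ in $(0,1/2)$ so close that

$$a_-:=w_-X'(q_-)>w_+X'(q_+)=:a_+ .$$

Choose $\eta$ with $H(w_\pm)=q_\pm$, and define $\tau$ as before.

If the platform uses GFP, take one budgeted advertiser with intervals of mass $p$ at $w_-$ and $w_+$. The rescaled limit of $M(z)$ is

$$(1+z)\Big(\frac{a_-+a_+}{2}+a_-e^{-z\tau}\Big).$$

It vanishes at $z=\big(\log\frac{2a_-}{a_-+a_+}+\pi\mathrm i\big)/\tau$, which has positive real part. With one advertiser, $S$ is strictly increasing in $\ell$, because the scalar $L+K(0)$ is positive. Since $S^h$ is continuous and converges to $S$, there are rest points with $\mu^h\to1$. We conclude as in Step 4.

If the platform uses VCG, give advertiser 1 intervals of mass $p$ just below $w_-$ and at $w_+$. Give advertiser 2 an interval of mass $p$ just above $w_-$. The rescaled limit of the constant matrix $M$ is

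$$\begin{pmatrix}(3a_-+a_+)/2&a_-\\a_-&a_-/2\end{pmatrix},$$

with determinant $a_-(a_+-a_-)/4<0$. So there is a population with $\det M<0$. The multipliers $(1,1)$ belong to a rest point for every $h$, and $M^h=M$. The function $\det(zD+M)$ is negative at $z=1$ for all large $\kappa$, and it tends to $+\infty$ as $z\to+\infty$. It therefore has a real zero above $1$. This completes part 2.

**Small advertisers.** Split each advertiser into equal copies, dividing her density and budget evenly. On vectors that are constant across copies, (1) shows that $M(z)$ acts as before, up to a positive factor. The zero of $\det M$ in the GFP cases therefore persists, as does the negative eigenvalue of $M$ in the VCG case. In the VCG case, differences among copies of one advertiser have $\varphi=0$, so $M$ acts on them by a positive scalar and $\det M$ remains negative. The same holds at $z=0$ in the GFP cases, so their zeros remain isolated. The rest points carry over, and the arguments above apply. ∎

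### A.3 A Tracking Lemma

Call a path $(\mu_t)$ *slowly varying* if, for every $B>0$, its oscillation over a window $[t,t']$ with $\sum_{s=t}^{t'}\gamma_s\le B$ tends to zero as $t\to\infty$.

**Lemma 3.** *Fix $h$, and let the multipliers be chosen by any rule that depends on the past. Almost surely, if $(\mu_t)$ is slowly varying, then $q_t-q^*(\mu_t)\to0$. If, in addition, the multipliers follow Algorithm 1 with $\epsilon_t=\gamma_t$, then every limit point of $(\mu_t,q_t)$ is a rest point.*

*Proof.* The sampling errors $\hat G_t-G(\mu_t,q_t)$ and $p_t-E(\mu_t,q_t)$ are bounded martingale differences. Their sums with weights $\gamma_t$ converge almost surely, and we work on this event. Since $G_1\ge c_h$, each histogram eventually stays in $Q$.

Interpolate the path on the clock $\sum_t\gamma_t$, and shift it by any sequence of times tending to infinity. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. In the limit $\mu$ is constant, and $q$ solves $\dot q=G(\mu,q)-q$ for all real times. By Step 2 of Appendix A.1, $q\equiv q^*(\mu)$. This proves the first claim.

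For the second, consider a window of unit clock length along the same subsequence. On it, the drift of $\mu_i$ is $\kappa_i(S_i^h(\mu)-\rho_i)+o(1)$, and the accumulated noise is $o(1)$.

If $S_i^h(\mu)>\rho_i$, then $\mu_i<\mu_{\max}$, so the multiplier rises by an amount bounded away from zero. If $S_i^h(\mu)<\rho_i$ and $\mu_i>0$, it falls by such an amount. Both contradict slow variation. ∎

### A.4 Proof of Theorem 3

We use the following result of Pemantle (1990, Theorem 1); see also Benaïm (1999, Section 9).

> Let $Z_{t+1}=Z_t+t^{-\omega}(F(Z_t)+\xi_t)$ with $\omega\in(1/2,1]$, where $F$ is smooth and the $\xi_t$ are bounded martingale differences. Suppose that $F(Z^*)=0$ and that the Jacobian of $F$ at $Z^*$ has an eigenvalue with positive real part. Suppose also that $\mathbb E[(\xi_t\cdot e)^+\mid\text{past}]\ge c>0$ for every unit vector $e$ whenever $Z_t$ is near $Z^*$. Then $\mathbb P(Z_t\to Z^*)=0$.

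Take the population from Step 4 of Appendix A.2, and fix a small $h$ and large $\kappa$. The rest point is unique, has interior multipliers, and is unstable. In this proof, constants may depend on $h$ and $\kappa$.

**Step 1: reducing the state.** Let $Z$ consist of $\mu$ and the coordinates $q_{j,k}$ with $1\le k<m_j$, where $m_j$ is the index from Appendix A.1. Near the rest point, the drift of $Z$ is a smooth function of $Z$ alone. This follows from triangularity and from the fact that only thresholds in $I$ enter (8).

The omitted coordinates contribute only eigenvalues at most $-1$, so the drift of $Z$ keeps the unstable eigenvalue. Near the rest point, the projection is inactive for large $t$.

**Step 2: the noise has full rank.** Suppose that $\sum_ic_ip_i+\sum_j\sum_{1\le k<m_j}c_{jk}\hat G_{j,k}$ is almost surely constant at the rest point.

Choose any $l_j\in\{0,\dots,m_j-1\}$ for each GFP platform. With positive probability, all ads have owner $0$, and all ads on GFP platform $j$ bid $b_{l_j}$. The expression then equals $\sum_j\sum_{l_j<k<m_j}c_{jk}$. Varying the $l_j$ shows that every $c_{jk}$ is zero, and so is the constant.

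With positive probability, advertiser $i$ makes a positive payment and the other budgeted advertiser pays nothing. So $c_i=0$ as well.

The noise covariance is therefore positive definite at the rest point. It is continuous in the state, so it is uniformly positive definite nearby. Since the noise is bounded and centered,

$$\mathbb E(\xi\cdot e)^+=\tfrac12\,\mathbb E|\xi\cdot e|\ge\mathbb E(\xi\cdot e)^2/C\ge c .$$

**Step 3: no convergence.** For each large $t_0$, follow $Z_t$ from time $t_0$ until the full state leaves a small neighborhood of the rest point. After that, continue with a smooth extension of the drift and independent bounded noise of full rank. Pemantle's theorem applies to this process. A union over $t_0$ shows that the original process converges to the rest point with probability zero.

By Lemma 3 and uniqueness, almost every slowly varying path converges to the rest point. So almost surely $(\mu_t)$ is not slowly varying. In particular, it does not converge.

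**Step 4: regret.** Let $\omega=1$. Both advertisers appear on the VCG platform of the construction. Let $A_t$ and $P_t$ be its curves in round $t$. If advertiser $i$ scales her values there by $e^y$, her expected value and expenditure are

$$\mathrm{val}_t(y)=(n+1)\int vA_t(e^yv)f_i(v)\,dv,\qquad\mathrm{cost}_t(y)=(n+1)\int P_t(e^yv)f_i(v)\,dv .$$

Since $P_t'(w)=wA_t'(w)$, we have $\mathrm{val}_t'(y)=e^{-y}\mathrm{cost}_t'(y)$. Also $\mathrm{cost}_t'\ge c$ on the allowed range, because $A_t'\ge c$ on $I$.

Let $y_{i,T}$ be the unique constant with $\sum_{t\le T}\mathrm{cost}_t(y_{i,T})=\sum_{t\le T}\mathrm{cost}_t(\ell_{i,t})$. Then

$$\mathrm{Reg}_i(T)=\sum_{t\le T}\int_{\ell_{i,t}}^{y_{i,T}}\big(e^{-y}-e^{-y_{i,T}}\big)\,\mathrm{cost}_t'(y)\,dy\ \ge\ \frac c2\sum_{t\le T}(\ell_{i,t}-y_{i,T})^2 .$$

Suppose both regrets are $o(T)$. Since $|\ell_{t+1}-\ell_t|\le C/t$, it follows that $\max_{\delta T\le t\le T}|\ell_{i,t}-y_{i,T}|\to0$ for every $\delta>0$. For $\gamma_t=1/t$, this says that $(\mu_t)$ is slowly varying. By Step 3, that event has probability zero. ∎

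**Infinitely fast pacing.** Suppose instead that each round's multipliers are chosen so that $E_i(\mu_t,q_t)\le\rho_i$, with equality when $\mu_{i,t}>0$. If $\mu_t$ converges, Lemma 3 shows that the state converges to the rest point.

By (15), which holds for any mix of pricing rules, $\partial_\ell E=\lim_{z\to\infty}M^h(z)$ is invertible. So near the rest point, $\mu_t$ is a smooth function of the retained histogram coordinates. Every zero of $\det M^h$ in the right half-plane is an eigenvalue of the resulting linearized drift. Step 4 of Appendix A.2, with $D=0$, provides such a zero. Steps 1–3 above then show that $\mu_t$ almost surely fails to converge in this case too.

### A.5 Proof of Theorem 4

**Part 1.** The mean dynamics gain the equation $\dot\nu=\mu-\nu$. An eigenvector therefore has $\delta\nu=\delta\mu/\zeta$, and the GFP terms in (13) are divided by $\zeta$. An eigenvalue with $\operatorname{Re}z\ge0$ would give a unit vector $u$ with

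$$z\,u^{\mathsf H}Du+\sum_{j\in\mathrm{VCG}}u^{\mathsf H}\big(L_j+K_j(0)\big)u+\sum_{j\in\mathrm{GFP}}u^{\mathsf H}\Big(\frac{L_j}{\zeta}+K_j(z)\Big)u=o(1).$$

All terms but the first are bounded, so $|z|\le B$ for some $B$ that depends on $\kappa$. By Lemma 1, the left side then has real part at least $c(1+B)^{-2}$. This is a contradiction for small $h$.

If every advertiser appears on a VCG platform, then (2) bounds the real part below by a constant independent of $z$ and $\kappa$.

**Part 2.** Since $\epsilon_t/\gamma_t\to0$, the multipliers are slowly varying. By Lemma 3, $E(\mu_t,q_t)-S^h(\mu_t)\to0$ almost surely. If all platforms use VCG, this difference is zero for any step sizes.

Define

$$\Phi(\mu)=\sum_i\frac1{\kappa_i}\Big[(1+\mu_i)\log\frac{1+\mu_i}{1+\mu_i^h}-\mu_i+\mu_i^h\Big].$$

On $[0,\mu_{\max}]^N$, this function lies between two constant multiples of $|\ell-\ell^h|^2$. Its partial derivatives are $-(\ell_i-\ell_i^h)/\kappa_i$, and the projection does not increase it.

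Applying (3) and (4) to $S^h$ gives $(\ell-\ell^h)\cdot(S^h(\mu)-\rho)\ge c|\ell-\ell^h|^2$. A Taylor expansion then yields, for large $t$,

$$\Phi(\mu_{t+1})\le(1-c\epsilon_t)\,\Phi(\mu_t)+\epsilon_t\xi_t+o(\epsilon_t),$$

where the $\xi_t$ are bounded martingale differences and $c$ may depend on $\kappa$.

The tails $W_t=\sum_{s\ge t}\epsilon_s\xi_s$ tend to zero almost surely. So $\Psi_t=\Phi(\mu_t)+W_t$ satisfies $\Psi_{t+1}\le(1-c\epsilon_t)\Psi_t+o(\epsilon_t)$. Since $\sum_t\epsilon_t=\infty$, we get $\limsup_t\Psi_t\le0$. Hence $\mu_t\to\mu^h$, and Lemma 3 gives $q_t\to q^*(\mu^h)$. ∎
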